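# Sharp Sample Sizes for Model-Free Feature Screening With Many Classes When the Class Sizes Can Be Chosen

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations are needed to screen $p$ continuous predictors against a response with $R$ classes, when the investigator may choose the class of each observation. Active predictors have mean variance index at least $\omega$, and the others are independent of the response. We assume that $\omega\to0$, $\log\log(1/\omega)=o(\log\log p)$, $\log R=o(\log p)$, that every class probability tends to zero, and that at most $\omega^{-1}\log p$ predictors are active. For equally likely classes, the minimax sample size over all sequential designs is
$$
\{1+o(1)\}\,\frac{2\log p}{\pi^2\omega}\left\lceil\frac{\log\min(R,1/\omega)}{\log\log p}\right\rceil ,
$$
provided the ratio inside the ceiling has a limit that is not a positive integer. For general class probabilities, the ceiling becomes the mean length of a truncated Shannon code for the label in base $\log p$, up to an arbitrarily small change in the exponent of the base. A rank procedure attains the bound with a nonsequential and strongly unbalanced design. It needs no model, no moments and no knowledge of the class probabilities. Balanced designs can need polynomially more observations. We also find the exact threshold for ordinary random samples when the class effects are independent and identically distributed and the frequencies of sufficiently many classes follow Zipf's law.

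**KEY WORDS:** Diverging number of classes; Mean variance index; Sequential design; Sure screening property.

## 1. INTRODUCTION

Marginal screening, introduced by Fan and Lv (2008), is a standard first step in ultrahigh dimensional classification. Mai and Zou (2013) gave a model-free filter for two classes, and Pan, Wang, and Li (2016) treated linear discriminant analysis with many classes. Cui, Li, and Zhong (2015) addressed both difficulties through the mean variance (MV) index. Their bound gives sure screening from a random sample of size of order $R\omega^{-2}\log p$. Here $R$ is the number of classes, assumed to have comparable probabilities, and $\omega$ is the smallest index of an active predictor. Related indices were studied by Ni and Fang (2016) and He, Ma, and Xu (2019), and a test based on the MV index by Cui and Zhong (2019). For Gaussian classes, Abramovich and Pensky (2019) showed that a total signal of order $\log p+\sqrt{R\log p}$ suffices. Moryoussef and Kipnis (2026) derived a phase diagram for classification when $R$ grows like $\log p$.

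These works take the class sizes as given, and their requirements grow with $R$. Labels, however, are often cheap, while measuring all $p$ predictors on a subject is expensive. The investigator then decides whom to measure, as in a case-control study. This raises a basic question: how much of the cost of many classes belongs to the screening problem, and how much to the way the sample was drawn?

We answer this question in the ultrahigh dimensional regime given by Conditions (C1) and (C2) below. If $p_r$ is the probability of class $r$, the minimax sample size is
$$
\frac{2\log p}{\pi^2\omega}\sum_{r=1}^R p_r\left\lceil\frac{\log\{1/\max(p_r,\omega)\}}{\log\log p}\right\rceil . \tag{1.1}
$$
More precisely, our upper and lower bounds have this form, up to a factor $1+o(1)$, with the ratio inside the ceiling multiplied by $1+\gamma$ and $1-\gamma$ for any fixed $\gamma\in(0,1)$. The sum stays bounded when $\log p$ and $1/\omega$ are powers of the sample size. Thus a polynomially large number of classes costs only a constant factor, and that factor is a code length. The design that attains (1.1) measures a few classes deeply and many classes lightly. Choosing classes in response to the data cannot improve on it, whereas balance can be polynomially worse.

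Spreading a budget over several scales of breadth and depth is Levin's work investment strategy (Goldreich 2014). For a single test of equality of many discrete distributions in $\ell_1$ distance, Levi, Ron, and Rubinfeld (2013) showed that choosing which distribution to sample removes the dependence on their number. Diakonikolas and Kane (2016) found the optimal rate for that test. Jamieson, Haas, and Recht (2016) determined, up to logarithmic factors, the corresponding tradeoff in the search for a biased coin. We take the multiscale idea from this literature. To our knowledge, formula (1.1), the spacing of the scales by a factor of nearly $\log p$, and the matching sequential lower bound are new. The lower bound is the main difficulty, because a sequential design may try to locate the few classes in which an active predictor has a large effect.

Section 2 presents the procedure and the main theorems. Section 3 compares them with balanced sampling, Section 4 treats random samples with Zipf frequencies, and Section 5 discusses limitations. All proofs are in the Appendix.

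## 2. A NEW SAMPLING AND SCREENING PROCEDURE

### 2.1 The MV Index and Sliced Information

Let $Y$ take values $1,\dots,R$ with probabilities $p_r\in(0,1)$. Let $\mathbf x=(X_1,\dots,X_p)^{\mathrm T}$ have continuous marginal distributions, with arbitrary dependence among its coordinates. An *observation from class $r$* is an independent draw from the law of $\mathbf x$ given $Y=r$. Throughout, $L=\log p$, and $\mathrm{KL}$ denotes Kullback–Leibler divergence.

For a predictor $X$ with distribution function $F$ and class distribution functions $F_r$, the index of Cui, Li, and Zhong (2015) is
$$
\mathrm{MV}(X|Y)=\sum_r p_r\int(F_r-F)^2\,dF .
$$
Given a partition of the line into $K\ge2$ intervals, some possibly empty, let $P_r$ and $P$ be the vectors of cell probabilities under $F_r$ and $F$. Define
$$
I_K(X|Y)=\max\sum_r p_r\,\mathrm{KL}(P_r\|P),
$$
where the maximum is over all such partitions. It is attained, by continuity in the cut points.

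**Proposition 2.1.** *For every $K\ge2$,*
$$
\mathrm{MV}(X|Y)\le\Big(\frac2{\pi^2}+\frac2{K-1}\Big)I_K(X|Y).
$$

No smoothness is needed for this inequality, and its constant does not involve $R$.

### 2.2 Sure Screening Using a Ladder of Class Sizes

Choose an integer $n_0$, put $t=\lceil\log n_0\rceil$, and choose an integer $b$ with $2\le b\le n_0/t$. Let $h_j=n_0/b^j$, and let $J$ be the largest $j$ with $h_j\ge t$. The *ladder design* has two steps.

1. For $j=1,\dots,J$, draw $b^j$ independent labels from the law of $Y$. Let $C_{rj}$ be the number of them equal to $r$.
2. Take $m_r=\max_{j\le J}\lfloor C_{rj}h_j\rfloor$ observations from class $r$.

The sample size is $n=\sum_r m_r$. Step 1 uses at most $2n_0/t$ labels, so charging for them would not affect our asymptotic results. Neither $R$ nor the $p_r$ has to be known.

For predictor $k$ and a partition into $K$ intervals, let $\hat P_r$ be the vector of cell proportions in class $r$. Let $\hat P$ be the same vector for the pooled sample. With $\lambda=(K+1)\log(n+1)$, set
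$$
S_k=\max\sum_{r:\,m_r\ge1}\big\{m_r\mathrm{KL}(\hat P_r\|\hat P)-\lambda\big\}_+,
\qquad
\hat{\mathcal D}=\{k:S_k\ge L+2\lambda\}, \tag{2.1}
$$
where the maximum is again over partitions. The statistic depends on $X_k$ only through its ranks. It combines a likelihood ratio maximized over slicings, as in Jiang, Ye, and Liu (2015), with termwise thresholding, as in Fan (1996). Thresholding prevents noise from accumulating over the classes.

**Theorem 2.1.** [Finite Sample Guarantees]

*(i) Suppose that the class sizes are determined without looking at the predictors. Given these sizes, the probability that $\hat{\mathcal D}$ contains any predictor independent of $Y$ is at most $e(n+1)^{-3}$.*

*(ii) Use the ladder design, with $n_0$ larger than an absolute constant and $2\le K\le t$. Then for every distribution and every $k$,*
$$
\mathbb P\big\{S_k\ge(1-7/t)\,n_0I_K(X_k|Y)-bt^{10}\big\}\ge1-2n_0^{-2}.
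$$

From now on $p\to\infty$, and $R$, the $p_r$ and the signal level $\omega\in(0,1)$ may depend on $p$. We use two conditions.

**(C1)** $\log(1/\omega)\le L^{o(1)}$.

**(C2)** $\omega\to0$, $\max_r p_r\to0$ and $\log R=o(L)$.

Condition (C1) holds whenever $\log p$ and $1/\omega$ are positive powers of the sample size. Condition (C2) describes weak signals and many classes, and is used only for the lower bound. For $|\gamma|<1$, define
$$
\ell_r=\frac{\log\{1/\max(p_r,\omega)\}}{\log L},
\qquad
H_\gamma=\sum_r p_r\big\lceil(1+\gamma)\ell_r\big\rceil .
$$
Thus $H_0$ is the mean length of the Shannon code for $Y$ in base $L$, with lengths truncated at $\lceil\log_L(1/\omega)\rceil$.

**Theorem 2.2.** [Sure Screening Property] *Assume (C1) and fix $\epsilon,\gamma\in(0,1)$. Use the ladder design and rule (2.1) with*
$$
n_0=\Big\lceil(1+\epsilon/2)\frac{2L}{\pi^2\omega}\Big\rceil,\qquad K=t,\qquad b=\lfloor L/t^{11}\rfloor .
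$$
*Let $\mathcal D$ be a set of at most $L/\omega$ predictors, each with MV index at least $\omega$. With probability tending to one, uniformly over such distributions, $\hat{\mathcal D}$ contains $\mathcal D$, it contains no predictor independent of $Y$, and*
$$
n\le(1+\epsilon)\frac{2L}{\pi^2\omega}H_\gamma .
$$

In particular, if every predictor outside $\mathcal D$ is independent of $Y$, then $\hat{\mathcal D}=\mathcal D$ with probability tending to one. On that event the $S_k$ rank all active predictors first.

### 2.3 Optimality Among Sequential Designs

A *sequential procedure with budget $n$* takes at most $n$ observations and then returns a list of predictors. It may choose the class of each observation using all earlier observations and external randomization. It may know $\omega$ and the $p_r$.

Put $\varphi(x)=\sqrt2\cos(\pi x)$. Let $\mathcal P_\omega$ consist of the following distributions, all with the given class probabilities. One predictor, called active, has MV index at least $\omega$ and has a density of the form $1+a_r\varphi$ on $[0,1]$ in class $r$. The other predictors are uniform on $[0,1]$ and independent of everything else.

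**Theorem 2.3.** [Lower Bound] *Assume (C1) and (C2), fix $\epsilon,\gamma\in(0,1)$, and let $\log d=o(L)$. Consider any sequential procedures that return at most $d$ predictors and have budget*
$$
n\le(1-\epsilon)\frac{2L}{\pi^2\omega}H_{-\gamma}.
$$
*The infimum over $\mathcal P_\omega$ of the probability of retaining the active predictor tends to zero.*

The bound holds within a known one-parameter family of densities, so knowing the model does not help in the worst case.

The base $L$ has a simple explanation. A class at divergence $D$ from the population becomes informative at about $1/D$ observations. At about $L/D$ observations it carries all the evidence required for selection. The signal may then be confined to classes so rare that none of them is sampled that deeply. Each class size therefore serves a range of effects of ratio about $L$, and each range has to be paid for separately.

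To combine the theorems, fix $\beta\in(0,1)$ and let $1\le d\le L/\omega$. Consider all distributions with the given $p_r$ in which at most $d$ predictors are marginally dependent on $Y$, each with MV index at least $\omega$. Let $n^*$ be the least budget with which a sequential procedure can return at most $d$ predictors, including all of these, with probability at least $\beta$ under every such distribution.

**Corollary 2.1.** *Assume (C1) and (C2). For every fixed $\gamma\in(0,1)$,*
$$
\{1-o(1)\}H_{-\gamma}\le\frac{\pi^2\omega\,n^*}{2L}\le\{1+o(1)\}H_\gamma . \tag{2.2}
$$
*For $\gamma\le1/3$ the two sides differ by a factor of at most $2+o(1)$. Moreover:*

*(i) Suppose that $c_1/R\le p_r\le c_2/R$ for positive constants $c_1,c_2$, and that $\log\min(R,1/\omega)/\log L\to\theta<\infty$, where $\theta$ is not a positive integer. Then*
$$
n^*\sim(\lfloor\theta\rfloor+1)\,\frac{2\log p}{\pi^2\omega}.
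$$

*(ii) If $H_0\to\infty$, then*
$$
n^*\sim\frac{2\log p}{\pi^2\omega\log\log p}\sum_r p_r\log\frac1{\max(p_r,\omega)} .
$$
*The sum is the Shannon entropy of $Y$ when $\min_r p_r\ge\omega$.*

## 3. COMPARISON WITH BALANCED SAMPLING

Unequal class sizes are essential to these results. Part (i) below is a standard second moment bound, of the same order as the term $\sqrt{R\log p}$ in the Gaussian theory. Part (ii) shows that restricting attention to a subset of the classes does not remove the loss.

**Proposition 3.1.** *Let $p_r=1/R$, $R\to\infty$, $\omega\to0$ and $\log d=o(L)$. Suppose that a list of at most $d$ predictors contains the active one with probability tending to one, uniformly over $\mathcal P_\omega$.*

*(i) If the data are a random sample of size $n$ from $(\mathbf x,Y)$, then $n\ge\{1-o(1)\}\sqrt{2RL}/(\pi^2\omega)$.*

*(ii) Suppose that the data are $n/R'$ observations from each of $R'$ classes, where $R'$ is nonrandom and the classes are chosen in advance, possibly at random. Then eventually $n\ge c\sqrt{\min(R,1/\omega)L}/\omega$, for an absolute constant $c>0$.*

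**Example 3.1.** Take $R\sim L^{5/2}$ equally likely classes and $\omega=L^{-3}$. The bound of Cui, Li, and Zhong (2015) calls for order $L^{9.5}$ observations. Under random or balanced sampling, every method needs at least order $L^{4.75}$. The ladder needs $\{6/\pi^2+o(1)\}L^4$, and no design improves this constant.

**Example 3.2.** Let $\log p=n^\alpha$, $\omega=n^{-\tau}$ and $R\asymp n^\kappa$, with positive exponents and comparable class probabilities. Under random sampling, Cui, Li, and Zhong (2015) prove sure screening for $\alpha<1-2\tau-\kappa$. With chosen class sizes and budget $n$, it is possible for $\alpha<1-\tau$ and impossible for $\alpha>1-\tau$, whatever the value of $\kappa$.

## 4. AN EXTENSION TO RANDOM SAMPLES

A population with long-tailed class frequencies supplies a ladder of class sizes by itself. This helps when the effects of the classes are unrelated to their frequencies.

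Let $p_r=1/(zr)$, where $z=\sum_{r\le R}1/r$. For each active predictor $k$, let its class distribution functions $F_1,\dots,F_R$ be independent draws from an unknown law $\Pi_k$ on continuous distribution functions. We measure its signal by
$$
\mathrm{MV}(\Pi_k)=E\int(F_1-\bar F)^2\,d\bar F,\qquad \bar F=EF_1 .
$$
Probabilities in the next theorem include the draw of the class distributions.

**Theorem 4.1.** [Zipf Frequencies] *In this model, suppose that $\omega\to0$, $R\ge L/\omega$ and $\log R\le L^{o(1)}$. Let the data be a random sample of size $n$. Fix $\epsilon\in(0,1)$ and put*
$$
n_Z=\frac{2L}{\pi^2\omega}\cdot\frac{\log R}{\log L}.
$$

*(i) Let $n=\lceil(1+\epsilon)n_Z\rceil$. Suppose that there are at most $L/\omega$ active predictors, each with $\mathrm{MV}(\Pi_k)\ge\omega$. With probability tending to one, rule (2.1) with $K=\lceil\log n\rceil$ selects all of them, and selects no predictor whose distribution is the same in every class.*

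*(ii) Let $n\le(1-\epsilon)n_Z$ and $\log d=o(L)$. For any rule returning at most $d$ predictors, there is a model with one active predictor, of signal $\omega$, in which that predictor is retained with probability at most $1-\epsilon+o(1)$.*

With equal frequencies, the same random effects model requires at least order $\sqrt{RL}/\omega$ observations, by Lemma A.4. In this setting a long tail is much more favorable for screening than balance.

## 5. DISCUSSION

Under (C1) and (C2), the polynomial cost of many classes is a consequence of the sampling scheme. What remains after the best design is the code length in (1.1).

Several restrictions should be kept in mind. The bounds in (2.2) need not meet when the $\ell_r$ concentrate at a positive integer. Condition (C1) excludes the case in which $p$ is only a power of $1/\omega$, although Theorem 2.1 still applies there. We have not optimized the powers of $t$, and we make no claim about performance at moderate sample sizes.

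Direct evaluation of $S_k$ involves at most $(n+1)^{K-1}$ partitions, which is $p^{o(1)}$ under (C1). A fixed $K$ gives polynomial time, at the cost of the factor $1+\pi^2/(K-1)$ in $n_0$ that comes from Proposition 2.1.

Finally, the results concern predictors with a marginal signal, and only the screening stage. Training a classifier afterwards requires data from every class, but only on the retained predictors.

## APPENDIX

We use the following known results.

**Lemma A.1.**

*(a) (Cover and Thomas 2006, Sec. 11.1.) The vector of proportions of $m$ independent draws from a law $P$ on $K$ cells has at most $(m+1)^K$ values. Each value $v$ has probability between $(m+1)^{-K}e^{-m\mathrm{KL}(v\|P)}$ and $e^{-m\mathrm{KL}(v\|P)}$.*

*(b) (Chernoff's bound.) If $W$ is a sum of independent variables in $[0,c]$ and $0<\delta<1$, then $\mathbb P\{W\le(1-\delta)EW\}\le\exp\{-\delta^2EW/(2c)\}$.*

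*(c) If a law $\nu$ on $[0,1]$ has a continuous distribution function $G$, and $\mathsf U$ is the uniform law, then $\int_0^1\{G(x)-x\}^2dx\le(2/\pi^2)\mathrm{KL}(\nu\|\mathsf U)$.*

For (c), the uniform law on a circle of length 2 satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(f^2)\le(2/\pi^2)E(f')^2$ (Weissler 1980). By Otto and Villani (2000), it therefore satisfies $W_2^2\le(2/\pi^2)\mathrm{KL}$, where $W_2$ is the quadratic Wasserstein distance. Reflect $\nu$ onto the circle. This preserves the divergence, and folding back is 1-Lipschitz, so the same transport inequality holds on $[0,1]$. Finally, $W_2^2(\nu,\mathsf U)=\int(G-x)^2dG=\int(G-x)^2dx$, because $\int(G-x)^2\,d(G-x)=0$.

**Proof of Proposition 2.1.** Replacing $X$ by $F(X)$, we may assume that $X$ is uniform. Put $G_r(x)=F_r(x)-x$ and $w=1/(K-1)$. For $v\in(0,w)$, cut at the points $x_i=v+iw$, $0\le i\le K-2$, and let $D_r=\mathrm{KL}(P_r\|P)$.

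Let $\bar G_r$ interpolate $G_r$ linearly between the cut points and the endpoints $0,1$. Then $x+\bar G_r(x)$ is the distribution function of a histogram with divergence $D_r$ from $\mathsf U$. Hence $\int\bar G_r^2\le2D_r/\pi^2$.

By Pinsker's inequality, $\bar G_r$ has total variation at most $\sqrt{2D_r}$. It vanishes at both endpoints, so $\sup|\bar G_r|$ is at most half of this. Thus $\bar G_r^2$ has total variation at most $2D_r$, and
$$
w\sum_iG_r(x_i)^2\le\int\bar G_r^2+2wD_r\le(2/\pi^2+2w)D_r .
$$
Multiply by $p_r$, sum over $r$, and average over $v$. The left side becomes $\mathrm{MV}(X|Y)$. □

The next lemma bounds $S_k$ from below for arbitrary class sizes.

**Lemma A.2.** *Let $n_0$ exceed an absolute constant, $t=\lceil\log n_0\rceil$ and $2\le K\le t$. There is a set $\mathcal Q$ of at most $e^{2t^2}$ probability vectors, depending only on $(n_0,K)$ and having all entries at least $e^{-2t}$, with the following property. Fix a predictor $k$, a partition, and class sizes with $m_r\le n_0$ and $1\le n\le2tn_0$. With probability at least $1-n_0^{-2}$,*
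$$
S_k\ge\min_{q\in\mathcal Q}\sum_r\big\{(1-2/t)\,m_r\mathrm{KL}(P_r\|q)-3t^4\big\}_+ .
$$

*Proof.* Let $q$ be $(1-1/n_0)\hat P$ with $1/(Kn_0)$ added to each entry. Let $\mathcal Q$ be the set of its possible values over all $n\le2tn_0$. Then $|\mathcal Q|\le(2tn_0+1)^K\le e^{2t^2}$, and all entries are at least $e^{-2t}$. Since $q\ge(1-1/n_0)\hat P$ and $m_r\le n_0$,
$$
m_r\mathrm{KL}(\hat P_r\|\hat P)\ge m_r\mathrm{KL}(\hat P_r\|q)-2 .
$$

On the support of $P_r$, put $y=\log(P_r/q)\le2t$. Write $D=\mathrm{KL}(P_r\|q)$ and $\psi(y)=e^{-y}-1+y$, so that $E_{P_r}\psi(y)\le D$. For $0<u<1$,
$$
\psi(uy)\le u^2(1+t)\psi(y).
$$
For $y\le0$ this follows from the power series. For $0\le y\le2t$ it follows from $y^2/(2+y)\le\psi(y)\le y^2/2$. Therefore $\log E_{P_r}e^{-uy}\le-uD+u^2(1+t)D$.

The variational formula for divergence now gives
$$
\mathrm{KL}(\hat P_r\|q)\ge E_{\hat P_r}y\ge\{1-u(1+t)\}D-u^{-1}\mathrm{KL}(\hat P_r\|P_r).
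$$
This inequality is deterministic, so it applies to the random vector $q$.

By Lemma A.1(a), $m_r\mathrm{KL}(\hat P_r\|P_r)\le2t^2$ for all sampled classes, except with probability at most $2tn_0(n_0+1)^Ke^{-2t^2}\le n_0^{-2}$. Take $u=t^{-2}$, and note that $2t^4+2+\lambda\le3t^4$. □

**Proof of Theorem 2.1.** (i) Let $X_k$ be independent of $Y$. Given the class sizes, its $n$ values are independent and identically distributed. A partition divides the ordered sample according to one of at most $(n+1)^{K-1}$ vectors of cell counts. Fix such a vector $nv$.

The resulting cell memberships have the law of $n$ independent draws from $v$, conditioned to have proportions $v$. By Lemma A.1(a), the conditioning event has probability at least $(n+1)^{-K}$. Without the conditioning, the classes are independent and
$$
E\exp\big[\{m_r\mathrm{KL}(\hat P_r\|v)-\lambda\}_+\big]\le1+e^{-\lambda}(n+1)^K=1+\frac1{n+1}.
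$$
At most $n$ classes are sampled. Summing over $v$ gives $Ee^{S_k}\le e(n+1)^{2K-1}$. By Markov's inequality, $\mathbb P(S_k\ge L+2\lambda)\le e(n+1)^{-3}/p$. A union bound over $k$ proves (i).

(ii) Write $I=I_K(X_k|Y)$ and fix a partition attaining it. Since $S_k\ge0$, we may assume that $n_0I\ge bt^{10}$. The ladder has $m_r\le n_0$ and $n\le Jn_0\le2tn_0$, so Lemma A.2 applies given the labels.

Fix $q\in\mathcal Q$, put $D_r=\mathrm{KL}(P_r\|q)\le2t$, and define
$$
\mathcal B_j=\{r:t^5\le h_jD_r<bt^5\},\qquad
W(q)=\sum_{j\le J}\sum_{r\in\mathcal B_j}C_{rj}h_jD_r .
$$
The sets $\mathcal B_j$ are disjoint. Since $h_J<bt$, they cover every $r$ with $n_0D_r\ge bt^5$. Also $\sum_rp_rD_r=I+\mathrm{KL}(P\|q)\ge I$. It follows that
$$
EW(q)\ge n_0I-bt^5\ge bt^{10}/2 .
$$
Each label drawn contributes to $W(q)$ an independent term in $[0,bt^5]$. By Lemma A.1(b), $W(q)\ge(1-1/t)(n_0I-bt^5)$ for all $q\in\mathcal Q$, except with probability at most $e^{2t^2-t^3/4}\le n_0^{-2}$.

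If $r\in\mathcal B_j$ and $C_{rj}\ge1$, then $m_r\ge(1-1/t)C_{rj}h_j$ and $C_{rj}h_jD_r\ge t^5$. The $r$th term in Lemma A.2 is then at least $(1-6/t)C_{rj}h_jD_r$. So $S_k\ge(1-6/t)\min_qW(q)$ on the event of that lemma, which proves (ii). □

**Proof of Theorem 2.2.** By (C1), $t\to\infty$, $t=L^{o(1)}$ and $b=L^{1-o(1)}$. In particular, $2\le b\le n_0/t$ eventually, and $\lambda=o(L)$.

By Proposition 2.1 and Theorem 2.1(ii), every $k\in\mathcal D$ satisfies $S_k\ge\{1+\epsilon/2-o(1)\}L$, except with total probability at most $2L/(\omega n_0^2)\to0$. The first round alone gives $n\ge n_0-b\to\infty$. So Theorem 2.1(i) excludes the independent predictors with probability tending to one.

It remains to bound $n$. Let $J_r$ be the smaller of $J$ and $\min\{j\ge1:b^jp_r\ge t^2\}$. Then
$$
\frac n{n_0}\le\sum_r\sum_{j\le J_r}\frac{C_{rj}}{b^j}
+\sum_{r:J_r<J}\ \sum_{j=J_r}^J\Big|\frac{C_{rj}}{b^j}-p_r\Big| .
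$$
The first term is a sum over independent rounds of averages of $b^j$ independent indicators. It has mean $\sum_rp_rJ_r$ and variance at most $\sum_jb^{-j}\to0$. The second term has mean at most
$$
\sum_{r:J_r<J}p_r\sum_{j\ge J_r}(b^jp_r)^{-1/2}\le4/t .
$$
Hence $n/n_0\le\sum_rp_rJ_r+o_{\mathbb P}(1)$.

Let $j=\lceil(1+\gamma)\ell_r\rceil\ge1$. Eventually $b\ge t^{13}L^{1/(1+\gamma)}$, so $b^j\max(p_r,\omega)\ge t^{13}$. If $p_r\ge\omega$, this gives $J_r\le j$. Otherwise $b^{j+1}\ge bt^{13}/\omega>n_0$, which gives $J\le j$. Thus $\sum_rp_rJ_r\le H_\gamma$. Since $H_\gamma\ge1$, the bound on $n$ follows. □

For the lower bounds, note that class densities $1+a_r\varphi$ give $F_r(x)-F(x)=(a_r-\bar a)\sqrt2\sin(\pi x)/\pi$, where $\bar a=\sum_rp_ra_r$. Since $\int_0^1\sin^2(\pi x)\varphi(x)\,dx=0$,
$$
\mathrm{MV}(X|Y)=\pi^{-2}\Big(\sum_rp_ra_r^2-\bar a^2\Big). \tag{A.1}
$$
We write $\mathbb P_0$ for the law under which all predictors are independent and uniform in every class.

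**Proof of Theorem 2.3.** We may assume that exactly $n$ observations are taken. Put
$$
N_r=\lceil(1-\gamma)\ell_r\rceil,\quad N=\max_rN_r,\quad H=H_{-\gamma},\quad
\rho=(1+\epsilon/2)\pi^2\omega/H .
$$
Then $N\le L^{o(1)}$, $\log n=o(L)$ and
$$
n\rho\le(2-\epsilon)L. \tag{A.2}
$$
Fix an integer $Q\ge1$, and set $g=L^{\gamma^2/(4Q)}$ and $\eta=\epsilon/16$. We construct a prior that gives mass $1-o(1)$ to $\mathcal P_\omega$, and under which the success probability is at most $8/(\epsilon Q)+o(1)$. Since $Q$ is arbitrary, this proves the theorem.

*Step 1: the prior.* Say that the $i$th observation taken from class $r$ *reveals position* $(r,i)$. For $l\in\{1,\dots,Q\}$, define
$$
\delta_j=L^{-(1+\gamma)(j-1)}g^{-2l}\quad(2\le j\le N),\qquad
\mathcal E_l=\bigcup_{j=2}^N\,(n\delta_j/g,\ n\delta_jg].
$$
The sets $\mathcal E_1,\dots,\mathcal E_Q$ are disjoint, since $g^{2Q}<L^{1+\gamma}$. So for some $l$, the $\mathbb P_0$-expected number of revealed positions with $i\in\mathcal E_l$ is at most $n/Q$. Fix this $l$, write $\mathcal E=\mathcal E_l$, and put $\delta_1=1$.

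If $2\le j\le N_r$, then $\ell_r>(j-1)/(1-\gamma)\ge(1+\gamma)(j-1)+\gamma^2$. Consequently,
$$
\max(p_r,\omega)\le\delta_jL^{-\gamma^2/2}\qquad(2\le j\le N_r). \tag{A.3}
$$

Choose the active index $k^*$ uniformly. Independently, give each class $r$ a type $\zeta_r$ and a fair random sign $\xi_r$. The type equals $j$ with probability $\delta_j$ for $2\le j\le N_r$, and equals 1 with the remaining probability, which is $1-o(1)$. Set
$$
a_r=\xi_r\alpha_{\zeta_r},\qquad \alpha_j=\sqrt{\rho/\delta_j}.
$$
By (A.3) and (C2), $\max_{j\le N}\alpha_j\to0$. So the functions $1+a_r\varphi$ are densities for large $p$.

The sum $\sum_rp_ra_r^2$ has mean $\{1-o(1)\}\rho H$. By (A.3), its variance is at most
$$
\rho^2\sum_rp_r^2\sum_{j\le N_r}\delta_j^{-1}\le\rho^2\big(\max_rp_r+HL^{-\gamma^2/2}\big)=o(\rho^2H^2).
$$
Also $E\bar a^2\le\rho H\max_rp_r$. By (A.1), the prior gives mass $1-o(1)$ to $\mathcal P_\omega$.

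*Step 2: a truncated experiment.* Generate in advance the value $V_{ri}$ of the active predictor at every position $(r,i)$ with $i\le n$. Put $M_1=n$ and $M_j=n\delta_jg$ for $j\ge2$, a decreasing sequence. Call $(r,i)$ *deep* if $i>M_{\zeta_r}$.

In the truncated experiment, the values at deep positions are replaced by independent uniform variables. Denote its law by $\tilde{\mathbb P}$, and let $Z$ collect its types, signs and values $V_{ri}$. The original and truncated experiments agree until a deep position is revealed.

In the truncated table, the density of $V_{ri}$ given the earlier entries of row $r$ is $1+\hat a_{ri}\varphi$, where
$$
\hat a_{ri}=\tilde E\big[a_r\mathbf 1\{i\le M_{\zeta_r}\}\mid V_{r1},\dots,V_{r,i-1}\big].
$$
Let $j(i)=\max\{j\le N:i\le M_j\}$. We claim that, uniformly in $r$ and $i$,
$$
\hat a_{ri}^2\le\rho/\delta_{j(i)},\qquad \tilde E\hat a_{ri}^2\le\{1+o(1)\}\rho . \tag{A.4}
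$$
The second bound says that only one of the $N_r$ types is informative at any given depth.

The first bound holds because only types $j\le j(i)$ contribute to $\hat a_{ri}$. For the second, write $\hat a_{ri}=\sum_{j\le j(i)}\hat a^{(j)}$, where $\hat a^{(j)}$ is the conditional mean of $a_r\mathbf 1\{\zeta_r=j\}$. By Jensen's inequality, the term with $j=j(i)$ has second moment at most $\rho$.

For $j<j(i)$, let $f_\pm$ be the joint density of $i-1$ independent draws from $1\pm\alpha_j\varphi$. Given $\zeta_r=j$, the posterior mean of $\xi_r$ has second moment
$$
\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le2i\alpha_j^2 .
$$
Here we used subadditivity of the squared Hellinger distance and $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$. Conditioning also on $\zeta_r$ and applying Jensen's inequality, we obtain
$$
\tilde E(\hat a^{(j)})^2\le2\rho\,i\alpha_j^2\le4\rho\,gL^{1-(1+\gamma)\{j(i)-j\}},
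$$
by (A.2) and $i\le n\delta_{j(i)}g$. Since $g\le L^{\gamma/4}$, the square roots of these bounds sum to $o(\sqrt\rho)$. Minkowski's inequality proves (A.4).

*Step 3: the design is nearly independent of the table.* Let $\mathcal F_u$ be generated by the external randomization and the first $u$ observations. Let $\Lambda_k(u)$ be the density on $\mathcal F_u$ of $\tilde{\mathbb P}(\cdot\mid k^*=k)$ with respect to $\mathbb P_0$. The rows of the table are independent. Hence $\Lambda_k(u)$ is the product, over the revealed positions, of the factors $1+\hat a_{ri}\varphi(V_{ri})$ evaluated on the data of predictor $k$. Each factor lies in $[1/2,2]$ for large $p$. Define
$$
T_k=\inf\{u:\Lambda_k(u)>p^{1-\eta}\},\qquad \sigma=\min(T_{k^*},n).
$$

**Lemma A.3.** *Let $w_{ri}\in[0,1]$ be functions of $Z$, and let $\Sigma$ be their sum over the positions revealed by step $\sigma$. For every fixed integer $\nu\ge1$,*
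$$
\tilde E\,\Sigma^\nu\le E^\circ\Big(\sum_r\sum_{i\le m_r}w_{ri}\Big)^\nu+o(1).
$$
*Under $E^\circ$, the final class sizes $(m_r)$ have their $\mathbb P_0$-law and are independent of $Z$.*

*Proof.* Let $f=f(Z)\in[0,1]$, and define $\Lambda_k^f(u)=\Lambda_k(u)\tilde E(f\mid\mathcal F_u,k^*=k)$. This is a $\mathbb P_0$-martingale that starts at $\tilde Ef$ and lies between 0 and $\Lambda_k(u)$.

Given $\mathcal F_{u-1}$, its next increment depends only on coordinate $k$ of observation $u$. These coordinates are independent under $\mathbb P_0$. The stopped martingales $\Lambda_k^f(u\wedge T_k)$, $1\le k\le p$, are therefore uncorrelated. Each is bounded by $2p^{1-\eta}$ and has mean at most 1. So their average has mean $\tilde Ef$ and variance at most $2p^{-\eta}$. For any $B\in\mathcal F_u$, it follows that
$$
\tilde E\big[f\mathbf 1_B\mathbf 1\{T_{k^*}\ge u\}\big]
\le E_0\Big[\mathbf 1_B\,\frac1p\sum_k\Lambda_k^f(u\wedge T_k)\Big]
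\le\mathbb P_0(B)\,\tilde Ef+2p^{-\eta/2}.
$$

Expand $\Sigma^\nu$ as a sum over $\nu$-tuples of positions. For each tuple, let $f$ be the product of its weights, and let $B$ be the event that the last of its positions to be revealed is revealed at step $u$. Sum over $u\le n$ and over tuples. The main terms add up to the stated expectation. The total error is at most $2n(Rn)^\nu p^{-\eta/2}$, which tends to zero because $\log(Rn)=o(L)$. □

*Step 4: the information collected.* We apply Lemma A.3 three times.

First, give weight 1 to the first deep position of each row, and weight 0 to all others. At most $n/M_j$ classes have $m_r>M_j$. Taking $\nu=1$ gives
$$
\tilde{\mathbb P}(\text{a deep position is revealed by step }\sigma)
\le\sum_{j=2}^N\frac{\delta_jn}{M_j}+o(1)\le\frac Ng+o(1)\to0 . \tag{A.5}
$$

Second, take $w_{ri}=\hat a_{ri}^2\mathbf 1\{i\in\mathcal E\}$, and call the resulting sum $\Sigma_1$. By (A.2), (A.4) and the choice of $l$, we have $\tilde E\Sigma_1\le\{2+o(1)\}L/Q$. Hence
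$$
\tilde{\mathbb P}(\Sigma_1>\epsilon L/4)\le8/(\epsilon Q)+o(1).
$$

Third, take $w_{ri}=\rho$ if $j(i)=1$, and $w_{ri}=\hat a_{ri}^2\mathbf 1\{i\notin\mathcal E\}$ otherwise. Call the resulting sum $\Sigma_2$. If $j(i)=j\ge2$ and $i\notin\mathcal E$, then $i\le n\delta_j/g$. By the first part of (A.4), the weights with $j(i)\ge2$ in any one row add up to at most $\Delta=Nn\rho/g=o(L)$.

For fixed $(m_r)$, the sum $S=\sum_r\sum_{i\le m_r}w_{ri}$ is thus a nonnegative constant plus independent variables in $[0,\Delta]$. Its mean is at most $\{1+o(1)\}n\rho$. For any one of these variables $S_r$, independence gives $E(S_rS^\nu)\le ES_r\cdot E(S+\Delta)^\nu$. Therefore $ES^{\nu+1}\le ES\cdot E(S+\Delta)^\nu$, and by induction $\|S\|_\nu\le ES+\nu\Delta$.

Lemma A.3 now yields $\tilde E\Sigma_2^\nu\le[\{2-\epsilon+o(1)\}L]^\nu$ for every fixed $\nu$. Markov's inequality, with $\nu$ arbitrarily large, gives $\tilde{\mathbb P}\{\Sigma_2>(2-3\epsilon/4)L\}\to0$.

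Let $A(u)$ be the sum of $\hat a_{ri}^2$ over the positions revealed by step $u$. Since $A(\sigma)\le\Sigma_1+\Sigma_2$,
$$
\tilde{\mathbb P}\{A(\sigma)>(2-\epsilon/2)L\}\le8/(\epsilon Q)+o(1). \tag{A.6}
$$

*Step 5: conclusion.* For small $|a|$, Taylor expansion gives
$$
\int_0^1(1+a\varphi)^{1+\eta}\le\exp\{\eta(1+2\eta)a^2/2\}.
$$
Given $k^*$, the process $\Lambda_{k^*}(u)^\eta\exp\{-\eta(1+2\eta)A(u)/2\}$ is therefore a $\tilde{\mathbb P}$-supermartingale starting at 1. If $T_{k^*}\le n$ and $A(\sigma)\le(2-\epsilon/2)L$, its value at $\sigma$ is at least
$$
\exp\big[\eta L\{1-\eta-(1+2\eta)(1-\epsilon/4)\}\big]\ge e^{\eta^2L}.
$$
By optional stopping and (A.6), $\tilde{\mathbb P}(T_{k^*}\le n)\le8/(\epsilon Q)+o(1)$.

If $\mathcal L$ is the returned list, then
$$
\tilde{\mathbb P}(k^*\in\mathcal L,\ T_{k^*}>n)
=\frac1pE_0\sum_{k\in\mathcal L}\Lambda_k(n)\mathbf 1\{T_k>n\}\le dp^{-\eta}\to0 .
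$$
When $T_{k^*}>n$ and the event in (A.5) does not occur, the original and truncated experiments return the same list. The success probability in the original experiment is thus at most $8/(\epsilon Q)+o(1)$. □

**Proof of Corollary 2.1.** Run the procedure of Theorem 2.2, returning the empty list if either the budget or the list size would be exceeded. Together with Theorem 2.3, this gives (2.2), since $\epsilon$ is arbitrary. For $\gamma\le1/3$ we have $1+\gamma\le2(1-\gamma)$, so $H_\gamma\le2H_{-\gamma}$.

In case (i), $\ell_r\to\theta$ uniformly in $r$. For small $\gamma$, both $H_\gamma$ and $H_{-\gamma}$ eventually equal $\lfloor\theta\rfloor+1$. In case (ii), $H_{\pm\gamma}=(1\pm\gamma)\sum_rp_r\ell_r+O(1)$, and we let $\gamma\downarrow0$. □

**Lemma A.4.** *Let the active index be uniform, with class densities $1+\xi_ra\varphi$ for independent fair signs $\xi_r$, where $a\to0$. Let the other predictors be independent and uniform, and let the class sizes be chosen independently of all these variables. For any list of size at most $d<p$, the success probability $s$ satisfies*
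$$
s\log(p/d)\le\log2+\frac12\sum_r\min\big[\{1+o(1)\}a^2Em_r,\ a^4E\{m_r(m_r-1)\}\big].
$$

*Proof.* Consider the divergence from uniformity of $m$ values of the active predictor in one class. By convexity it is at most $\{1+o(1)\}ma^2/2$. By Jensen's inequality it is also at most the logarithm of the null second moment of the likelihood ratio, which is
$$
\log\sum_{i\ge0}\binom m{2i}a^{4i}\le m(m-1)a^4/2 .
$$
Given the class sizes, divergences add over classes. Under $\mathbb P_0$, a list contains an independent uniform index with probability at most $d/p$. The data processing inequality, applied to this event, gives the claim. □

**Proof of Proposition 3.1.** Fix $\epsilon>0$ and take $a^2=(1+\epsilon)\pi^2\omega$ in Lemma A.4. By (A.1), this prior gives mass $1-o(1)$ to $\mathcal P_\omega$. So $s\to1$, and
$$
a^4\sum_rE\{m_r(m_r-1)\}\ge\{2-o(1)\}L .
$$
In case (i) the sum is at most $n^2/R$, and we let $\epsilon\downarrow0$.

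In case (ii) the sum is at most $n^2/R'$, so it remains to bound $R'$ from below. Put $a_r=1/2$ on a uniformly chosen set of $\delta R=\lceil8\pi^2\omega R\rceil$ classes, and $a_r=0$ elsewhere. By (A.1), the MV index is $\delta(1-\delta)/(4\pi^2)$, which is at least $\omega$ for large $p$. With a uniform active index, the success probability is at most $R'\delta+d/p$. Hence $R'\ge\{1-o(1)\}/(8\pi^2\omega+1/R)$. □

**Proof of Theorem 4.1.** (i) False selections are controlled by Theorem 2.1(i). Put $n_0=n$, $t=K$ and $b=L/t^{11}$. Then $t=L^{o(1)}$, $\log b\sim\log L$, $\log L=O(t)$ and $z\sim\log R$.

Fix an active predictor. The proof of Proposition 2.1 applies with the average over classes replaced by expectation under $\Pi_k$. It gives a nonrandom partition with
$$
I:=E\,\mathrm{KL}(P_1\|EP_1)\ge\{1-o(1)\}\pi^2\omega/2 .
$$
For $q\in\mathcal Q$, the variables $D_r=\mathrm{KL}(P_r\|q)\le2t$ are independent and identically distributed, with mean at least $I$. Define
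$$
W(q)=\sum_rnp_rD_r\,\mathbf 1\{t^5\le np_rD_r\le bt^5\}.
$$
With $x_r=nD_r/(zt^5)$, the indicator requires $x_r/b\le r\le x_r$. For large $p$ we have $x_r\le n/z\le L/\omega\le R$. Also $\sum_{x/b\le r\le x}1/r\ge\log(b/2)$ whenever $x\ge b$. Therefore
$$
EW(q)\ge\Big(\frac{nI}z-bt^5\Big)\log(b/2)\ge\{1+\epsilon-o(1)\}L .
$$
By Lemma A.1(b), $\min_qW(q)\ge\{1+\epsilon-o(1)\}L$, except with probability at most $e^{2t^2-t^4/2}$.

Every class that contributes to some $W(q)$ has $np_r\ge t^4/2$. All classes of this frequency satisfy $m_r\ge(1-1/t)np_r$, except with probability at most $ne^{-t^2/4}$. Apply Lemma A.2 given the class sizes and the class distributions. It yields $S_k\ge(1-6/t)\min_qW(q)\ge L+2\lambda$, except with probability $O(n^{-2})$. A union bound over at most $L/\omega=O(n)$ predictors proves (i).

(ii) Let $\Pi_k$ give equal mass to the densities $1\pm a\varphi$, with $a^2=\pi^2\omega$. Then $\mathrm{MV}(\Pi_k)=\omega$. Put $y=na^2/z$, so that $y\le\{1-\epsilon+o(1)\}\,2L/\log L$. In Lemma A.4, use the first bound for $r\le L$ and the second for $r>L$:
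$$
s\log(p/d)\le\log2+\{1+o(1)\}\frac y2(1+\log L)+O(y^2/L)\le\{1-\epsilon+o(1)\}L .
$$
So $s\le1-\epsilon+o(1)$, and some value of the active index has success probability at most $s$. □
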